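# Bandwidth Selection Without a Pilot: The Exact Limits of the Biased Cross-Validation Score

Claude

*Autonomous unpublished manuscript*

This paper determines, for the Gaussian kernel, how well the MISE-optimal bandwidth can be estimated from biased cross-validation scores at bandwidths of the usual order $n^{-1/5}$. From $k$ scores, at bandwidths chosen in advance, the best possible relative error is of exact order $\max(n^{-1/10}k^{-9/4},n^{-1/2})$, for every $k=k_n$. The lower bound applies to arbitrary functions of the scores, and holds even if the density is known to be normal. The upper bound holds for densities with five square integrable derivatives. If instead the whole score curve on this range is known to $b\ge2\log_2n$ binary places, the same rate holds with $b$ in place of $k$. Thus a root $n$ selector needs no pilot bandwidth, but without one it takes order $n^{6/65}$ scores just to match the plug-in rule of Park and Marron.

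KEY WORDS: biased cross-validation, extrapolation, kernel density estimation, lower bound, pilot bandwidth, plug-in method

## 1. Introduction

The best bandwidth for a kernel density estimator depends on the curvature $\int(f'')^2$ of the unknown density. Biased cross-validation (Scott and Terrell 1987) estimates this curvature at the bandwidth under consideration, which is of order $n^{-1/5}$. The plug-in rule of Park and Marron (1988) uses the same estimator at a larger pilot bandwidth. For smooth densities the relative errors of the two selectors are of order $n^{-1/10}$ and $n^{-4/13}$.

Park and Marron suggest, in their Section 2, that the second bandwidth is what separates the two methods. This raises a question which their comparison leaves open. Is information missing from the biased cross-validation score, or is minimization just a poor way of reading it?

The present paper gives a sharp answer for the Gaussian kernel. As far as rates are concerned, $k$ well chosen scores at bandwidths of order $h=n^{-1/5}$ have the same stochastic error as one score at the pilot bandwidth $k^{1/2}h$, and no function of $k$ such scores does better. A bounded number of scores therefore cannot improve on $n^{-1/10}$. The rate $n^{-1/2}$ is attainable, and the number of scores needed for it is of order $n^{8/45}$.

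The known lower bounds concern selectors which see the whole sample. Hall and Marron (1991) showed that $n^{-1/2}$ is then the best rate for smooth densities, and Fan and Marron (1992) found the best constant. Those bounds do not distinguish a score at order $n^{-1/5}$ from a pilot estimate. On the constructive side, the rate was improved to $n^{-5/14}$ by Sheather and Jones (1991), and to $n^{-1/2}$ by Hall, Sheather, Jones and Marron (1991) and Jones, Marron and Park (1991). All of these use pilots of larger order than $n^{-1/5}$. Indirect cross-validation (Savchuk, Hart and Sheather 2010) reaches $n^{-1/4}$, also by bringing in a larger scale. Do-validation (Mammen, Martínez Miranda, Nielsen and Sperlich 2011) stays at order $n^{-1/5}$ and improves constants only. I know of no earlier lower bound for selectors restricted as they are here.

The main difficulty is that the scores are nearly collinear $U$-statistics, their number may grow like a power of $n$, and the selector may be any measurable function of them. Variance calculations and central limit theorems do not control such selectors. The proof instead constructs a motion of the sample which changes every score exactly as a change of scale would, but is much harder to detect.

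Several tools are borrowed. Representing a likelihood derivative by integration by parts is an idea from Malliavin calculus; see Gobet (2001) and Corcuera and Kohatsu-Higa (2011). Lemma 5.1 is a Markov–Bernstein inequality of the type treated by Borwein and Erdélyi (1995). Combining kernel estimates across bandwidths goes back to Schucany and Sommers (1977). The role of precision in analytic extrapolation is studied by Demanet and Townsend (2019).

Section 2 defines the selectors, and Section 3 gives the rates. Section 4 computes some constants in the normal case. Proofs are in Section 5.

## 2. Selection methods

Let $X_1,\dots,X_n$ be a random sample from a density $f$ with characteristic function $\varphi$. Throughout, $K$ is the standard normal density and $K_h=K(\cdot/h)/h$. Write $R(g)=\int g^2=\|g\|^2$ and $\tilde g(t)=\int e^{itx}g(x)dx$. The target $h_{\rm MISE}$ is the smallest minimizer of $E\int(\hat f_h-f)^2$, where $\hat f_h(x)=n^{-1}\sum K_h(x-X_i)$.

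For an even function $H$, put $S(H)=\sum_{i<j}H(X_i-X_j)$. The curvature estimate at bandwidth $h$, with diagonal terms deleted, is

$$\hat R(h)=\binom n2^{-1}S\big(K^{(4)}_{\sqrt2h}\big),\qquad E\hat R(h)=\frac1{2\pi}\int t^4e^{-h^2t^2}|\varphi(t)|^2dt. \tag{2.1}$$

The biased and least squares cross-validation scores are

$$BCV(h)=\frac{R(K)}{nh}+\frac{h^4}4\hat R(h),\qquad CV(h)=\frac{R(K)}{nh}+\binom n2^{-1}S\big(K_{\sqrt2h}-2K_h\big). \tag{2.2}$$

This is the version of $CV$ in which both double sums have the same normalization. The usual range of bandwidths is

$$h\in[Bn^{-1/5},\bar Bn^{-1/5}],\qquad 0<B<\bar B. \tag{2.3}$$

Knowing $BCV(h)$ is the same as knowing $\hat R(h)$.

The selector which attains the bounds is an extrapolation rule. Fix an integer $j\ge1$, and let $h=Bn^{-1/5}$ and $x=\exp\{-h^2t^2/(3j)\}$. Let $\Pi_j$ be the polynomial of degree $j-1$ with $\Pi_j(\cos^2\theta)=\{\sin j\theta/(j\sin\theta)\}^2$. Define

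$$u(t)=x^{3j}\Pi_j(x)^3,\qquad \tau=h^2\Big(1+\frac{j^2-1}{3j}\Big),\qquad w_4=1-(1-u)^3,\qquad w_6=\frac{u(1-u)}\tau .$$

Both $w_4$ and $w_6$ are linear combinations of the functions $e^{-h_i^2t^2}$, where $h_i^2=h^2\{1+i/(3j)\}$ and $0\le i\le15j$. These bandwidths lie in (2.3) if $\bar B\ge3B$.

Let $\hat\psi_4$ and $\hat\psi_6$ be the same linear combinations of the $\hat R(h_i)$. They estimate $\psi_4=R(f'')$ and $\psi_6=R(f''')$. Using the second order formula of Hall, Sheather, Jones and Marron (1991), set

$$\hat h_{EX}=\hat h_0\Big(1+\frac{3\hat h_0^2\hat\psi_6}{20\hat\psi_4}\Big),\qquad \hat h_0=\Big\{\frac{R(K)}{n\hat\psi_4}\Big\}^{1/5}. \tag{2.4}$$

When (2.4) does not give a positive number, $\hat h_{EX}$ may be defined arbitrarily.

## 3. Rates of Convergence

Let $P_\sigma$ denote sampling from $N(0,\sigma^2)$. The main result is the following lower bound. It allows bandwidths of any order $h_n\ge n^{-1/5}$.

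**Theorem 3.1** *There are $c>0$ and $n_0$, depending only on $B$ and $\bar B$, with the following property. Let $n\ge n_0$, $k\ge1$ and $h_n\ge n^{-1/5}$, and let $h_1,\dots,h_k\in[Bh_n,\bar Bh_n]$ be nonrandom. If $\hat h$ is any measurable function of the scores $BCV(h_i)$ and the differences $CV(h_i)-CV(h_1)$, $1\le i\le k$, then*

$$\sup_{1\le\sigma\le2}P_\sigma\Big(\Big|\frac{\hat h}{h_{\rm MISE}}-1\Big|\ge c\max\big\{n^{-1}(kh_n^2)^{-9/4},\,n^{-1/2}\big\}\Big)\ge\frac13 .$$

For the range (2.3), the rate in Theorem 3.1 is

$$r_n(k)=\max\{n^{-1/10}k^{-9/4},\,n^{-1/2}\}.$$

It is attained under

**Condition C:** $\bar B\ge3B$, and $f$ belongs to the class $\mathcal F$ of densities with $\int(1+t^2)^5|\varphi|^2\le C_0$ and $R(f'')\ge1/C_0$. The constant $C_0$ is large enough that $\mathcal F$ contains $N(0,\sigma^2)$ for $1\le\sigma\le2$.

**Theorem 3.2** *Under condition C, for every sequence $k=k_n\ge1$ there is a selector $\hat h$, depending only on $BCV$ at $k$ or fewer nonrandom points of (2.3), for which*

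$$\hat h/h_{\rm MISE}-1=O_p(r_n(k))\quad\text{uniformly over }\mathcal F.$$

Remark 3.1: Theorems 3.1 and 3.2 convert the rate of each familiar selector into the number of scores in (2.3) which is necessary and sufficient to match it.

| Selector | Rate | Order of $k$ |
|---|---|---|
| Cross-validation, biased or least squares | $n^{-1/10}$ | $1$ |
| Partitioned cross-validation | $n^{-1/4}$ | $n^{1/15}$ |
| Park–Marron | $n^{-4/13}$ | $n^{6/65}$ |
| Sheather–Jones | $n^{-5/14}$ | $n^{4/35}$ |
| Root $n$ selectors | $n^{-1/2}$ | $n^{8/45}$ |

Remark 3.2: Taking $h_n=n^{-2/13}$ in Theorem 3.1 shows that the rate $n^{-4/13}$ cannot be improved by any function of boundedly many scores at the order of the Park–Marron pilot.

A numerical search chooses its bandwidths adaptively, but computes with finite precision. To cover this case, call a function $BCV^*$ a *$b$-digit report* if $|BCV^*(h)-BCV(h)|\le2^{-b}$ throughout (2.3). The error may depend on the data.

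**Theorem 3.3** *Assume condition C, and let $b=b_n\ge2\log_2n$.*

*(a) There is a selector which, given any $b$-digit report, has relative error $O_p(r_n(b))$, uniformly over $\mathcal F$ and over reports.*

*(b) There are $c>0$ and a way of forming $b$-digit reports such that, for large $n$, every measurable function $\hat h$ of the entire report satisfies*

$$\sup_{1\le\sigma\le2}P_\sigma\big(|\hat h/h_{\rm MISE}-1|\ge c\,r_n(b)\big)\ge1/3.$$

Remark 3.3: When $b$ is a constant multiple of $\log n$, the best rate obtainable from the whole curve is $n^{-1/10}(\log n)^{-9/4}$. In this sense Park and Marron's suggestion is correct. Some limit on $k$ or $b$ is unavoidable in such a statement, since $\hat R$ is analytic, and its exact values on an interval determine it at every pilot bandwidth.

Remark 3.4: The results are for the Gaussian kernel, and for selectors which see only the stated scores. In particular the selector is not given the sample variance, which would identify $\sigma$ in the normal family. Adaptive choice of bandwidths is covered by Theorem 3.3 but not by Theorem 3.1. The coefficients of $\hat h_{EX}$ may be exponentially large in $j$, and it is not proposed for routine use.

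## 4. Normal Example

The exponent $9/4$ can be seen in a calculation with fixed $k$. Consider an estimate $\sum c_i\hat R(h_i)$ with $\sum c_i=1$, where the $h_i$ are fixed multiples of $n^{-1/5}$. Its asymptotic variance is

$$\frac{R(f)}{\pi n^2}\int t^8w(t)^2dt,\qquad w(t)=\sum c_ie^{-h_i^2t^2};$$

compare Hall and Marron (1987). Its bias is negligible for $f\in\mathcal F$.

As the bandwidths coalesce at $h$, the available weights become $e^{-h^2t^2}P(2h^2t^2)$, where $P$ has degree less than $k$ and $P(0)=1$. The variance relative to a single score is then $EP(Y)^2$, with $Y$ a Gamma$(9/2)$ variable. Expansion in Laguerre polynomials gives

$$\min_PEP(Y)^2=\binom{k+7/2}{k-1}^{-1}\sim\Gamma(11/2)\,k^{-9/2}.$$

Minimizing $BCV$ uses $\hat R+h\hat R'/4$. This corresponds to $P(y)=1-y/4$, with $EP(Y)^2=19/64$. The best value for $k=2$ is $2/11$.

For $f=N(0,1)$ and $h$ the asymptotically optimal bandwidth, the resulting asymptotic standard deviations of $n^{1/10}\hat h/h_{\rm MISE}$ are as follows.

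| One score | $BCV$ | Best $k=2$ | Best $k=3$ | Best $k=4$ |
|---|---|---|---|---|
| .157 | .085 | .067 | .037 | .023 |

The entry for $BCV$ agrees with the value in Park and Marron's Section 4. This calculation treats only linear combinations with fixed $k$. Theorem 3.1 shows that the order $k^{-9/4}$ persists for all selectors, until the root $n$ limit is reached.

## 5. Proofs

The notation $U\lesssim V$ means $|U|\le CV$, with $C$ independent of $n$ and $k$.

### Preparation for Theorem 3.1

Let $f$ be the standard normal density. Put $a=k^{1/2}h_n$ and $T=k^{1/2}/h_n$, so that $aT=k$. The main case is $a\le n^{-1/9}$, which is assumed until further notice. Since $h_n\ge n^{-1/5}$, it implies

$$k\le n^{8/45},\qquad T\le n^{13/45},\qquad T^3\le na,\qquad na^{9/2}\ge n^{1/10}k^{9/4}. \tag{5.1}$$

Let $\mathcal H$ be the span of the functions whose Fourier transforms are $t^4e^{-h_i^2t^2}$, or differences between two of the functions $e^{-h_i^2t^2}-2e^{-h_i^2t^2/2}$. Its dimension is at most $2k$. Every $H\in\mathcal H$ is even and has $\int H=\int x^2H=0$. Fix an orthonormal basis $(H_\alpha)$. The selector is a function of $\mathbf S=(S(H_\alpha))$.

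**Lemma 5.1:** *For $H\in\mathcal H$ and integers $p,q\ge0$,*

$$\|x^pH^{(q)}\|\le\{C(k+p+q)\}^{(p+q)/2}h_n^{p-q}\|H\|.$$

Call a real even function $F$ *regular* if $\int F=\int x^2F=0$ and $\|x^pF^{(q)}\|\le C_{pq}a^pT^q$ for all $p,q$. The constants $C_{pq}$ are fixed and sufficiently large. By Lemma 5.1, if $H\in\mathcal H$ and $\|H\|\le1$, then $H$ and $xH'/k$ are regular.

Put $\rho(t)=(1+t^2/T^2)^{1/2}$ and $\|F\|_*=\int|\tilde F|\rho^3$. For regular $F$, Cauchy–Schwarz gives $\int|x|^p|F^{(q)}|\lesssim a^{p+1/2}T^q$. Together with the vanishing moments, this yields, for every fixed $p$,

$$|\tilde F(t)|\lesssim a^{1/2}\min\{1,(at)^4\}\rho(t)^{-p}, \tag{5.2}$$

$$\|\rho^p\tilde F\|\lesssim1,\qquad \|\rho^p\tilde F/t\|\lesssim a,\qquad \int\rho^p|\tilde F/t|\lesssim a^{1/2},\qquad \|F\|_*\lesssim T^{1/2}. \tag{5.3}$$

If a linear functional $\ell$ is bounded by $C$ on the unit ball of $\mathcal H$, then $\sum|\ell(H_\alpha)|^2\le2C^2$. This will be used repeatedly. For example, $\sum\tilde H_\alpha(t)^2\lesssim a\min\{1,(at)^8\}$.

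A vector field $V$ on $\mathbb R^n$ acts on functions by $VU=\sum V_i\partial_iU$. Put $\delta V=\sum(X_iV_i-\partial_iV_i)$. Then

$$E(VU)=E(U\,\delta V),\qquad \delta(UV)=U\delta V-VU,$$

for smooth $U,V$ which, with their derivatives, grow polynomially.

For the radial field $v_i=X_i$, the variable $\delta v=\sum(X_i^2-1)$ is the derivative of the log likelihood in $\log\sigma$. Write

$$D(H)=vS(H)=S(xH').$$

Let $N=\sum\delta_{X_i}$ be the counting measure of the sample, and put $Z=n^{-1/2}(N-nf)$. For regular $F$ and $H$, define

$$J_F(x)=\int_x^\infty F,\qquad p_F=n^{1/2}J_F*Z,\qquad q_H=H'*N .$$

The function $J_F$ is odd. Let $W_F$ be the vector field with components $p_F(X_i)$, and put

$$M(H,F)=W_FS(H)=\int q_Hp_F\,dN .$$

These definitions are linear in $F$ and $H$. Abbreviate $W_\beta=W_{H_\beta}$ and $\mu=n^2R(f)$.

Write $U\prec V$ if, for each $\varepsilon>0$, $|U|\le n^\varepsilon V$ outside an event whose probability is smaller than every power of $1/n$. The event is to be the same for all regular functions, frequencies and matrices appearing in the statement.

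The proof rests on three further lemmas.

**Lemma 5.2:** *For regular $F$, $E(\delta W_F)^2\lesssim n^2$. For $H$ in the unit ball of $\mathcal H$, $\operatorname{var}D(H)\lesssim n^2k^2$. There is a nonrandom $G$, with $a^{-9/2}G$ regular and $\|G\|_*\lesssim a^4$, such that*

$$ED(H)=\mu\int HG\qquad\text{for all }H\in\mathcal H .$$

**Lemma 5.3:** *Let $\omega(t)=a/(1+a^2t^2)$. For regular $H$ and $F$,*

$$\frac{M(H,F)}\mu-\int HF\prec a^{1/2}\iint|\tilde H(t)||\tilde F(s)|\,\omega(t-s)\,ds\,dt+n^{-1/9}.$$

*In particular the left side is $\prec n^{-1/18}$.*

**Lemma 5.4:** *For regular $F$ and matrices $L$ of operator norm at most one,*

$$\sum_{\alpha,\beta}L_{\beta\alpha}\,W_\beta M(H_\alpha,F)\prec n^3\big(a\|F\|_*+n^{-1/18}\big),$$

*where $L$ and $F$ are held fixed in the differentiation.*

The lemmas are proved after the theorem.

### Proof of Theorem 3.1

*The vector field.* Let $\mathbf M$ be the matrix with entries $M(H_\alpha,H_\beta)$, and put $\Delta=\mathbf M/\mu-I$. By Lemma 5.3 and (5.1),

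$$\|\Delta\|\prec n^{-1/18},\qquad \operatorname{tr}(\Delta^{\sf T}\Delta)^2\prec kn^{-2/9}\le n^{-2/45}.$$

Where $\mathbf M$ is invertible, define

$$r_\alpha=D(H_\alpha)-M(H_\alpha,G),\qquad \mathbf c=\mathbf M^{-1}\mathbf r,\qquad V=W_G+\sum_\beta c_\beta W_\beta .$$

Then $V\mathbf S=v\mathbf S$ exactly.

Let $\chi$ be a fixed smooth function of $\operatorname{tr}(\Delta^{\sf T}\Delta)^2$, equal to $1$ on $[0,1/32]$ and to $0$ on $[1/16,\infty)$. On its support $\|\mathbf M^{-1}\|\le2/\mu$. The field $Y=\chi\cdot(v-V)$ is smooth and satisfies $Y\mathbf S=0$. Hence $E\{\phi(\mathbf S)\delta Y\}=0$ for smooth compactly supported $\phi$, and therefore for all bounded measurable $\phi$.

Fix a small $\varepsilon>0$. Let $\Omega$ be the event on which the bounds of Lemmas 5.3 and 5.4 hold with this $\varepsilon$. For large $n$, $\chi=1$ near each point of $\Omega$, so $\delta v-\delta Y=\delta V$ there.

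Everywhere, $|\delta v-\delta Y|\le n^C(1+\sum X_i^2)$. This holds because the $W$'s, $\mathbf M$, $\mathbf r$ and their first derivatives are bounded by powers of $n$. So for every Borel set $A$,

$$|E\{1_A(\mathbf S)\,\delta v\}|\le E\{|\delta V|1_\Omega\}+o(1). \tag{5.4}$$

*Its divergence.* We show that the right side of (5.4) is $\lesssim\eta$, where $\eta=na^{9/2}$. Let $\mathbf d=(\delta W_\beta)$. Then

$$\delta V=\delta W_G+\mathbf c\cdot\mathbf d-\sum_\beta W_\beta c_\beta . \tag{5.5}$$

By Lemma 5.2, $E|\delta W_G|\lesssim\eta$ and $E|\mathbf d|^2\lesssim n^2k$. The remaining terms will be smaller than $\eta$ by a power of $n$. In bounding them we work on $\Omega$ and suppress factors $n^{O(\varepsilon)}$.

Split $\mathbf r=\mathbf r'+\mathbf r''$, where

$$r'_\alpha=D(H_\alpha)-ED(H_\alpha),\qquad r''_\alpha=\mu\int H_\alpha G-M(H_\alpha,G).$$

Lemmas 5.2 and 5.3 give $E|\mathbf r'|^2\lesssim n^2k^3$ and $|\mathbf r''|\prec\mu a^{9/2}n^{-1/18}$. Now

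$$\mathbf c=\mathbf M^{-1}\mathbf r'+(\mathbf M^{-1}-\mu^{-1}I)\mathbf r''+\mu^{-1}\mathbf r'' .$$

By Cauchy–Schwarz, the first part contributes at most order $k^2\le\eta n^{-1/10}$ to $E|\mathbf c\cdot\mathbf d|1_\Omega$. The second contributes $\eta n^{-1/9}k^{1/2}\le\eta n^{-1/45}$.

For the third part, put $\Phi=\sum d_\alpha H_\alpha\in\mathcal H$. Then $\mu^{-1}\mathbf r''\cdot\mathbf d=\int\Phi G-M(\Phi,G)/\mu$. Lemma 5.3 is uniform in the functions, so it bounds this by

$$a^{1/2}\iint|\tilde\Phi(t)||\tilde G(s)|\,\omega(t-s)\,ds\,dt+n^{-1/9}a^{9/2}|\mathbf d| .$$

For fixed $t$, $\tilde\Phi(t)=\delta W_F$ with $F=\sum\tilde H_\alpha(t)H_\alpha$. This $F$ has norm $\lesssim a^{1/2}$, so $E|\tilde\Phi(t)|\lesssim na^{1/2}$. Since $\|G\|_*\lesssim a^4$, the expectation of the last display is $\lesssim\eta(a^{1/2}+n^{-1/45})$.

It remains to bound the last term of (5.5). Differentiating $\mathbf M\mathbf c=\mathbf r$ gives

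$$\sum_\beta W_\beta c_\beta=\sum_{\alpha,\beta}(\mathbf M^{-1})_{\beta\alpha}\big\{M(xH_\alpha',H_\beta)-W_\beta M(H_\alpha,G+G_{\mathbf c})\big\},$$

where $G_{\mathbf c}=\sum c_\gamma H_\gamma$ is held fixed in the differentiation.

For each $\beta$, the function $\sum_\alpha(\mathbf M^{-1})_{\beta\alpha}H_\alpha$ has norm at most $2/\mu$. Lemma 5.3 then bounds the first part of the sum by $k^2\le\eta n^{-1/10}$. Lemma 5.4 bounds the part involving $G$ by $\eta n^{-1/18}$. By (5.3), it bounds the part involving $G_{\mathbf c}$ by

$$n|\mathbf c|\,(aT^{1/2}+n^{-1/18})\lesssim n|\mathbf c|\,n^{1/30}.$$

On $\Omega$ the expectation of $n|\mathbf c|$ is at most of order $k^{3/2}+\eta n^{-1/18}$. So this part contributes $\lesssim\eta n^{-1/45}$.

Taking $\varepsilon$ small enough, we have proved

$$|E\{1_A(\mathbf S)\,\delta v\}|\lesssim na^{9/2}. \tag{5.6}$$

*Conclusion.* The left side of (5.6) is the absolute value of the derivative of $P_{e^\theta}(\mathbf S\in A)$ at $\theta=0$. Changing the scale of the data by $e^\theta$ amounts to changing the bandwidths by $e^{-\theta}$. So the same bound holds, with another constant, at every $\theta\in[0,1]$.

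If $a>n^{-1/9}$, use instead $E|\delta v|\le(2n)^{1/2}$. In either case, let $r$ denote the maximum in the statement of the theorem. The laws of $\mathbf S$ under $P_1$ and $P_{e^\theta}$ are then within $C\theta/r$ in total variation.

Choose $\theta=4cr$, with $c$ so small that this distance is at most $1/3$ and $e^\theta\le2$. The two values of $h_{\rm MISE}$ have ratio $e^\theta$. No number is within relative error $\theta/4$ of both, so the two error probabilities sum to at least $2/3$. ∎

### Proof of Lemma 5.1

By scaling, take $h_n=1$. Then $\tilde H$ is a combination of the functions $t^{2i}e^{-\lambda t^2}$ with $i\le2$. Here $\lambda$ takes at most $2k$ values in a fixed compact subset of $(0,\infty)$.

Let $e_l(t)=e^{-t^2/2}L_l^{(-1/2)}(t^2)$, with $L_l^{(-1/2)}$ a Laguerre polynomial. This is a multiple of the Hermite function of degree $2l$, and $\|e_l\|^2=\Gamma(l+1/2)/l!\asymp(1+l)^{-1/2}$. The Laguerre generating function gives

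$$e^{-\lambda t^2}=(1-z)^{1/2}\sum_lz^le_l(t),\qquad z=\frac{2\lambda-1}{2\lambda+1},\qquad |z|\le z_0<1 .$$

Differentiating in $\lambda$ shows that $\tilde H=\sum u_le_l$, where

$$\sum_lu_l\zeta^l=\frac{P(\zeta)}{\prod_i(1-z_i\zeta)^3},\qquad \deg P<6k .$$

Fix $1<\gamma<1/z_0$. The denominator has modulus at most $C^k$ on $|\zeta|=1$, and at least $C^{-k}$ on $|\zeta|=\gamma$. The root mean square of $P$ on the larger circle is at most $\gamma^{6k}$ times that on the smaller. Hence $\sum u_l^2\gamma^{2l}\le C^k\sum u_l^2$. For a large constant $C_1$, it follows that

$$\sum_{l>C_1k}u_l^2\gamma^l\le2^{-k}\sum_lu_l^2 .$$

In particular $\sum u_l^2\le2\sum_{l\le C_1k}u_l^2\lesssim k^{1/2}\|H\|^2$. Splitting the next sum at $C_1k$ now gives, for all $j\ge1$,

$$\sum_l(l+j)^ju_l^2\|e_l\|^2\le\{C(k+j)\}^j\|H\|^2 .$$

Hermite functions are eigenfunctions of the Fourier transform. Both $x$ and $d/dx$ are combinations of the raising and lowering operators. So, with $j=p+q$, $\|x^pH^{(q)}\|^2$ is at most $C^j$ times the left side. ∎

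### Proof of Lemma 5.2

For any bounded density $f$ and even $Q$, the Hoeffding decomposition gives

$$\operatorname{var}S(Q)\lesssim\|f\|_\infty\big(n^2\|Q\|^2+n^3\|Q*f\|^2\big). \tag{5.7}$$

Write $J=J_F$. By (5.2), the functions $F*f$ and $J*f$ and their derivatives are $O(a^{9/2})$, in both $L^2$ and supremum norm. Since $na^9\le1$, we get $\operatorname{var}S(F)\lesssim n^2$. Taking $F=xH'/k$ gives the bound for $D$.

Direct calculation shows that

$$\delta W_F=2S(F)+S(xJ)-n\sum_i\{X_i(J*f)(X_i)-(J*f)'(X_i)\}.$$

This has mean zero, being a divergence. Its last term has variance $\lesssim n^3a^9\le n^2$.

For the middle term, note that $|J(x)|\lesssim a^{1/2}(1+|x|/a)^{-5}$. The even function $xJ$ has integral $\frac12\int x^2F=0$. Therefore $\|xJ\|\lesssim a^2$ and $\|(xJ)*f\|\lesssim\int|x|^3|J|\lesssim a^{9/2}$. Now (5.7) gives $E(\delta W_F)^2\lesssim n^2$.

To construct $G$, let $g=f*f$. Then $ED(H)=-\binom n2\int H\,(xg)'$. The quadratic Taylor polynomial of $(xg)'$ integrates to zero against $H$. Hence $ED(H)=\mu\int Hg_1$, with $g_1$ even, smooth and $O(x^4)$, uniformly in $n$.

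Let $g_2^{(4)}=g_1$, with $g_2=O(x^8)$. Let $\kappa$ be a smooth even function with values in $[0,1]$, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Put

$$G_0=\{g_2(x)\kappa(x/(C_2a))\}^{(4)} .$$

This function equals $g_1$ for $|x|\le C_2a$, vanishes for $|x|\ge2C_2a$, and has $|G_0^{(q)}|\lesssim a^{4-q}$. So $a^{-9/2}G_0$ is regular. Since $T\ge1/a$, also $\|G_0\|_*\lesssim a^4$.

Lemma 5.1 gives $\|x^{k+5}H\|\le(C_3a)^{k+5}\|H\|$. With $C_2=2C_3$, Cauchy–Schwarz yields

$$\int H(g_1-G_0)\lesssim\int_{|x|>C_2a}x^4|H|\lesssim2^{-k}a^{9/2}\|H\| .$$

This functional is represented by some $G_1\in\mathcal H$ with $\|G_1\|\lesssim2^{-k}a^{9/2}$. By (5.3), $\|G_1\|_*\lesssim2^{-k}k^{1/2}a^4$. Take $G=G_0+G_1$. ∎

### Proof of Lemma 5.3

We may assume $\max|X_i|\le\log n$. Hoeffding's inequality on a grid of polynomial size gives $\tilde Z(t)\prec1$ for $|t|\le n$. For larger $|t|$, use $|\tilde Z|\le2n^{1/2}\lesssim\rho(t)$. Thus $\tilde Z\prec\rho$, and for any function $\ell$,

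$$\int e^{itx}\ell(x)\,dZ(x)\prec\rho(t)\|\ell\|_* . \tag{5.8}$$

Note also that $\|\ell_1\ell_2\|_*\lesssim\|\ell_1\|_*\|\ell_2\|_*$. From (5.2), (5.3) and $na^9\le1$,

$$\|p_F\|_*\prec(na)^{1/2},\qquad \|q_H\|_*\prec n^{1/2}T^{3/2},\qquad \|J_F*Z\|\prec a,\qquad \|H*Z\|\prec1 . \tag{5.9}$$

It follows that

$$M(H,F)-n\int fq_Hp_F\prec n^{3/2}Tk^{1/2}\le n^{2-1/9}.$$

Substitute $q_H=n^{1/2}H'*Z+nH'*f$, and integrate by parts in the first term. This gives

$$\frac1n\int fq_Hp_F=Q(H,F)-\int f'(H*Z)(J_F*Z)+n^{1/2}\int f(H'*f)(J_F*Z),$$

where $Q(H,F)=\int f(H*Z)(F*Z)$. The last two terms are $\prec a\le n^{-1/9}$. Since $g(x)=R(f)+O(x^2)$,

$$EQ(H,F)=\int HFg-\int f(H*f)(F*f)=R(f)\int HF+O(a^2).$$

It remains to bound $Q-EQ$ uniformly in $H$ and $F$. Let $A=n^\varepsilon a$, with $\varepsilon$ small. By regularity, multiplying $H$ and $F$ by $\kappa(x/A)$ changes $Q$ by less than any power of $1/n$.

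Put $\xi_t(x)=\kappa(x/A)e^{-itx}$. By Fourier inversion, the truncated form equals

$$(2\pi)^{-2}\iint\tilde H(t)\tilde F(s)\,Q(\xi_t,\xi_{-s})\,ds\,dt .$$

Here $Q(\xi_t,\xi_{-s})=\iint\Lambda\,dZ\,dZ$, with

$$\Lambda(x,y)=\int f(z)\,\xi_t(z-x)\,\xi_{-s}(z-y)\,dz .$$

This kernel vanishes for $|x-y|>4A$. Two integrations by parts show that $\Lambda\lesssim\omega_A$, where $\omega_A=A/\{1+A^2(t-s)^2\}$. In particular $E|\Lambda(X_1,X_2)|^2\lesssim A\omega_A^2$.

We use the following consequence of the exponential inequality for $U$-statistics (Giné, Latała and Zinn 2000; Houdré and Reynaud-Bouret 2003). Suppose that $\Lambda_0$ is symmetric, $E\Lambda_0(x,X_1)=0$ for all $x$, $|\Lambda_0|\le\beta$, and $E\Lambda_0(X_1,X_2)^2\le\varsigma^2$. Then for $y\ge1$, with a universal $C$,

$$P\Big(\Big|\sum_{i<j}\Lambda_0(X_i,X_j)\Big|>C(n\varsigma y+n^{1/2}\beta y^2)\Big)\le Ce^{-y}.$$

Apply this, with $y=\log^2n$, to the real and imaginary parts of the centered, symmetrized $\Lambda$. Apply Hoeffding's inequality to the diagonal terms. The result is

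$$(Q-EQ)(\xi_t,\xi_{-s})\prec(A^{1/2}+n^{-1/2})\,\omega_A\lesssim n^{2\varepsilon}a^{1/2}\omega(t-s).$$

A grid of polynomial size makes this uniform over $|s|,|t|\le n$. Larger frequencies contribute negligibly, by (5.2). Since $\varepsilon$ is arbitrary, the first assertion follows. The second follows from Young's inequality, because $\int\omega=\pi$. ∎

### Proof of Lemma 5.4

Put $H^\circ_\beta=\sum_\alpha L_{\beta\alpha}H_\alpha$, and write $p_\beta=p_{H_\beta}$ and $q_\beta=q_{H_\beta^\circ}$. The field $W_\beta$ moves $X_i$ with velocity $p_\beta(X_i)$. Therefore

$$W_\beta M(H^\circ_\beta,F)=\int p_\beta(q_\beta p_F)'dN-\int p_F\{(H_\beta^\circ)''*(p_\beta N)\}dN+\int q_\beta\{F*(p_\beta N)\}dN .$$

Denote the sums over $\beta$ of these three integrals by $I_1,I_2,I_3$.

*The term $I_1$.* Bernstein's inequality and a grid give $p_\beta(x)\prec n^{1/2}\|J_{H_\beta}\|+a^{1/2}$ for $|x|\le\log n$. Moreover,

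$$\sum_\beta\|J_{H_\beta}\|^2\lesssim a\int\min\{1,(at)^8\}\,t^{-2}dt\lesssim a^2 .$$

Since $k\le na$, it follows that $\max_i\sum_\beta p_\beta(X_i)^2\prec na^2$.

By (5.8) and $T\le n^{1/2}$, we have $\int\ell^2dN\prec n\|\rho^4\tilde\ell\|^2$. So the $L^2(N)$ norms of $p_F$, $p_F'$, $q_\beta$ and $q_\beta'$ are $\prec na$, $n$, $nT$ and $nT^2$, respectively. Cauchy–Schwarz, first in $\beta$ and then in $N$, gives

$$I_1\prec n^{1/2}a\cdot k^{1/2}n^2(T^2a+T)\lesssim n^{5/2}k^{5/2}\le n^{3-1/18}.$$

*The terms $I_2$ and $I_3$.* For regular $F$ and $H$, define

$$y_F(t)=n^{-3/2}\,t\int e^{itx}p_F\,dN,\qquad z_H(t)=n^{-3/2}\int e^{itx}q_H\,dN .$$

Split $N=nf+n^{1/2}Z$, and use (5.8) and (5.9). With $\varphi_1(t)=(1+|t|)e^{-t^2/2}$, this gives

$$y_F(t)\prec\int|\tilde F(s)|(1+|s|^{-1})\rho(s)\,\varphi_1(t-s)\,ds+n^{-1/2}Ta^{1/2}\rho(t)^2 .$$

Consequently

$$y_F\prec a^{1/2}\rho^2,\qquad \int|y_F|\rho^{-4}\prec\|F\|_*+a^{1/2}+n^{-1/2}T^2a^{1/2}. \tag{5.10}$$

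In the same way, using $T^3\le na$,

$$z_H(t)\prec a^{1/2}(1+|t|)\rho(t)+e^{-t^2/8}. \tag{5.11}$$

The last term comes from the part $nH'*f$ of $q_H$.

By linearity and $\|L\|\le1$, the pointwise bounds in (5.2), (5.10) and (5.11) also hold for Euclidean norms over $\beta$. This applies to both families $(H_\beta)$ and $(H^\circ_\beta)$. Fourier inversion now yields

$$I_2\lesssim n^3\int|y_F|\sum_\beta|\tilde H_\beta^\circ||y_{H_\beta}|\prec n^3a\int|y_F|\rho^{-4}\prec n^3(a\|F\|_*+n^{-1/18}).$$

The last step uses $n^{-1/2}T^2a^{3/2}\le n^{-4/45}$. Similarly,

$$I_3\lesssim n^3\int|\tilde F/t|\sum_\beta|y_{H_\beta}||z_{H^\circ_\beta}|\prec n^3(a\|F\|_*+a^{3/2}).$$

Adding the three bounds proves the lemma. ∎

### Proof of Theorem 3.2

Now let $f\in\mathcal F$. All bounds are uniform over this class, whose members are uniformly bounded.

With $z=h^2t^2/2$,

$$\mathrm{MISE}(h)=\frac{R(K)}{nh}+\frac1{2\pi}\int(1-e^{-z})^2|\varphi|^2-\frac1{2\pi n}\int e^{-2z}|\varphi|^2 .$$

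The middle term increases with $h$ and equals $h^4\psi_4/4+O(h^6)$. The last term is $O(1/n)$. So $h_{\rm MISE}\asymp n^{-1/5}$. Differentiation gives

$$\mathrm{MISE}'(h)=-\frac{R(K)}{nh^2}+h^3\psi_4-\tfrac34h^5\psi_6+O(h^7+h/n).$$

With $h_*=\{R(K)/(n\psi_4)\}^{1/5}$, it follows that

$$h_{\rm MISE}=h_*\Big\{1+\frac{3h_*^2\psi_6}{20\psi_4}+O(n^{-3/5})\Big\}. \tag{5.12}$$

If $k\le15$, use $\hat h_0$ with $\hat\psi_4=\hat R(Bn^{-1/5})$. By (2.1) and (5.7), its relative error is $O_p(n^{-1/10})$.

Otherwise use $\hat h_{EX}$ with $j=\min\{\lfloor(k-1)/15\rfloor,\lceil n^{8/45}\rceil\}$. In the notation of Section 2, put $a^2=jh^2$. Then $\tau\asymp a^2$ and $n^{-1/5}\lesssim a\lesssim n^{-1/9}$.

On $[0,1]$ we have $0\le\Pi_j(x)\le\min[1,\{j^2(1-x)\}^{-1}]$. Also $\Pi_j'(1)=(j^2-1)/3$, and $\Pi_j''\lesssim j^4$ by Markov's polynomial inequality. Considering separately $h^2t^2\le3j$ and $h^2t^2>3j$ gives the first of the bounds

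$$0\le u(t)\lesssim(1+a^2t^2)^{-3},\qquad u(t)=1-\tau t^2+O(a^4t^4),$$

and Taylor expansion gives the second. Hence $w_4-1\lesssim a^6t^6$ and $w_6-t^2\lesssim a^2t^4$. By (2.1), the biases of $\hat\psi_4$ and $\hat\psi_6$ are $O(a^6)$ and $O(a^2)$.

Since $|w_4|+a^2|w_6|\lesssim u$, inequality (5.7) gives

$$\operatorname{var}\hat\psi_4+a^4\operatorname{var}\hat\psi_6\lesssim n^{-2}\int t^8u^2+n^{-1}\lesssim n^{-2}a^{-9}+n^{-1}\lesssim r_n(k)^2 .$$

Thus $\hat\psi_4-\psi_4$ and $n^{-2/5}(\hat\psi_6-\psi_6)$ are both $O_p(r_n(k))$. Comparing (2.4) with (5.12) completes the proof. ∎

### Proof of Theorem 3.3

(a) The functions $w_4$ and $\tau w_6$ are polynomials in $x$, of degree at most $18j$, bounded by $1$ on $[0,1]$. Such polynomials are bounded by $C^j$ on the unit circle, by Bernstein's growth inequality. Their coefficients therefore have absolute sum at most $C^j$, with a larger $C$.

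Reporting errors thus change $\hat\psi_4$ and $n^{-2/5}\hat\psi_6$ by $O(C^jn^{4/5}2^{-b})$. Take $j=\min\{\lceil c'b\rceil,\lceil n^{8/45}\rceil\}$, with $c'$ so small that $C^j\lesssim2^{b/3}$. Since $b\ge2\log_2n$, the changes are $O(n^{-8/15})$. The proof of Theorem 3.2 then gives the rate $r_n(b)$.

(b) Put $\lambda=n^{2/5}h^2$. Then

$$\hat R(h)=\frac1{2\pi}\int t^4\exp(-\lambda n^{-2/5}t^2)\,U(t)\,dt,$$

where $U(t)$ is the average of $\cos t(X_i-X_j)$ over pairs, so that $|U|\le1$. This function of $\lambda$ is analytic for $\operatorname{Re}\lambda>0$. For every sample it is $O(n)$ on and inside a fixed ellipse with foci $B^2$ and $\bar B^2$.

Interpolation at $k$ Chebyshev points of $[B^2,\bar B^2]$ therefore has uniform error $O(n\gamma^{-k})$, for some $\gamma>1$ (Trefethen 2013, Theorem 8.2). Take $k=\lceil Cb\rceil$ with $C$ large, and substitute the interpolant for $\hat R$ in (2.2).

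The result is a $b$-digit report which depends on the data only through $k$ scores at nonrandom bandwidths. Theorem 3.1 applies to every function of it, and $r_n(k)\asymp r_n(b)$. ∎
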